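# Coalitions in the Dichotomous Affiliate Matching Problem: An Auction for the Weak Core over Acceptable Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an affiliate market, employers care both about whom they hire and about where their own affiliates are placed. For approval preferences, Knittel, Dooley and Dickerson found a matching that no applicant-employer pair can block, and left larger coalitions open. Such coalitions have a new tool: employers can agree to host each other's affiliates. We study them in the many-to-many model, assuming that only mutually acceptable pairs can be matched and that every member of a coalition must strictly gain. We prove three results.

1. A polynomial-time auction finds a maximum-size matching that lies in the weak core for all placement weights in $[0,1]$ at once. Even a coalition that keeps its outside placements cannot improve all of its employers by a factor above $3/2$, and this factor is optimal.
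2. Stability and the weak core can conflict. However, we can efficiently find a stable matching that a coalition can block only if one of its employers accepts worse hires. This extends to employers who rank applicants, provided each acceptable hire is worth at least one placement.
3. If employers can move their affiliates without consent, finding a weak core matching is PPAD-hard, even on instances where one is guaranteed to exist.

## 1 Introduction

Many matching markets contain institutions with a stake on both sides. A university interviews faculty candidates while its graduates seek interviews elsewhere, and a college hosts exchange students while sending its own abroad. A clearinghouse for such a market has to compete with private arrangements in which a few institutions reserve their seats for one another.

In the marriage model of Gale and Shapley [1962], guarding against pairs also guards against coalitions. With externalities this is no longer true, and even pairwise stability needs assumptions on beliefs [Sasaki and Toda, 1996] or on preferences [Pycia and Yenmez, 2023]. For additive externalities, Brânzei et al. [2012] show that matchings immune to coalitions may not exist, and that deciding whether they do is NP-hard.

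Dooley and Dickerson [2020] introduced affiliate matching, where an employer's externality is the placement of its affiliates, and showed that a natural form of stability can be unattainable. Knittel, Dooley and Dickerson [2022] restored existence by making preferences dichotomous. In their Dichotomous Affiliate Stable Matching (DASM) Problem, at most two agents initiate a deviation. They leave coalitions to future work.

The closest results on coalitions concern exchange of indivisible goods. The weak core is nonempty under unit demand [Shapley and Scarf, 1974] and can be empty beyond it [Konishi et al., 2001]. Echenique et al. [2022] prove nonemptiness for dichotomous preferences by rounding a solution from Scarf's theorem. Csáji and Nguyen [2026] extend this to binary assignment valuations. For the related partitioned matching game, Csáji et al. [2024] give polynomial-time algorithms when each player has two vertices or the number of players is constant.

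Seats and affiliates form an exchange economy of this kind. So when applicants have unit capacity, bare nonemptiness of our weak core can also be deduced from the theorem of Csáji and Nguyen. We show, however, that their allocations are PPAD-hard to compute. Our algorithm instead uses a feature of the affiliate market: affiliates are agents, and one who is already fully matched has no reason to join a coalition.

**Our contributions.** Throughout, matchings use only mutually acceptable pairs, and applicants' preferences and employers' placement preferences are dichotomous.

- We define two notions of coalitional blocking, which differ in whether a coalition counts on its outside placements (§2).
- We give a polynomial-time algorithm whose output, for placement weights at most 1, is exactly unblocked under the first notion and attains the optimal factor $3/2$ under the second (§3).
- We strengthen the existence theorem of Knittel et al. Our stable matching has maximum size and resists every self-contained coalition in which no employer's hires get worse. Employers may rank applicants, if each acceptable hire is worth at least one placement (§4).
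- We prove that the weak core becomes PPAD-hard to find when applicants' consent is not required (§5).

## 2 Model Definition

We first recall the model of Knittel et al. (§2.1) and then add coalitions (§2.2).

### 2.1 The Dichotomous Affiliate Stable Matching Problem

There are $n$ applicants $A$ and $m$ employers $E$. Each agent $v$ has an integer capacity $q(v)$. Each applicant $a$ is an *affiliate* of exactly one employer, her *home* $h(a)$. Preferences consist of three kinds of binary values:

- $\mathsf{pr}_a(e)=1$ if $a$ approves of $e$;
- $\mathsf{pr}_e^e(a)=1$ if $e$ approves of hiring $a$;
- $\mathsf{pr}_e^a(f)=1$, for $e=h(a)$, if $e$ approves of $a$ being placed at employer $f$.

**Definition 1.** A pair $(a,e)$ is **acceptable** if $\mathsf{pr}_a(e)=1$ and either $\mathsf{pr}_e^e(a)=1$, or $e=h(a)$ and $\mathsf{pr}_e^a(e)=1$. A **matching** $\mu$ is a set of acceptable pairs that respects all capacities. Writing $\mu(v)$ for the partners of $v$, the valuations are

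$$\mathsf{val}_a(\mu)=|\mu(a)|,\qquad \mathsf{val}_e(\mu)=\sum_{a\in\mu(e)}\mathsf{pr}_e^e(a)+\lambda_e\sum_{a:\,h(a)=e}\ \sum_{f\in\mu(a)}\mathsf{pr}_e^a(f).$$

The *placement weight* $\lambda_e\in[0,1]$ may vary between employers. The original model also permits unacceptable pairs, although its algorithm never matches one. We exclude them both from outcomes and from coalitions' deviations.

An acceptable pair $(a,e)$ is **open** in $\mu$ if $(a,e)\notin\mu$ and $|\mu(a)|<q(a)$.

### 2.2 Blocking Coalitions and the Weak Core

In a *blocking tuple* of Knittel et al., an applicant $a$ and an employer $e$ form a new match, each dropping at most one partner. A dropped partner may then form one new match, with the other dropped partner or with an agent who has spare capacity, if both ends gain from that match. Both $a$ and $e$ must end up strictly better off. A matching is **stable** if it has no blocking tuple.

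**Definition 2.** Let $S\subseteq A\cup E$ contain an employer. A **deviation** of $S$ from $\mu$ is a matching $\nu$ such that every pair in $\nu\setminus\mu$ has both ends in $S$, and every applicant in $S$ strictly prefers $\nu$ to $\mu$. It is **self-contained** if every pair of $\nu$ has its employer in $S$.

An applicant who strictly gains must have had spare capacity. Hence *every new pair of a deviation is open in $\mu$*.

**Definition 3.** A coalition $S$ **blocks** $\mu$ if it has a self-contained deviation that all of its employers strictly prefer to $\mu$. The **weak core** is the set of unblocked matchings. For $\alpha\ge1$, we call $\mu$ **$\alpha$-coalition-stable** if every deviation $\nu$ of every $S$ leaves some employer $e\in S$ with $\mathsf{val}_e(\nu)\le\alpha\,\mathsf{val}_e(\mu)$.

The first notion models a coalition that relies only on its own seats. It is slightly more demanding than the textbook weak core, because employers may keep current hires who are not members. The second notion also lets the coalition keep its placements with outside employers.

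## 3 A Weak Core Matching in Polynomial Time

We now present our algorithm, PlacementAuction. All proofs are in the appendices.

**Theorem 1.** *For every DASM instance, PlacementAuction finds in polynomial time, without using the weights $\lambda_e$, a maximum-size matching $\mu$ of acceptable pairs such that:*

1. *$\mu$ is in the weak core for all weights $\lambda_e\in[0,1]$;*
2. *for every integer $k\ge1$, if all $\lambda_e\le1/k$ then $\mu$ is $\frac{k+2}{k+1}$-coalition-stable.*

*In particular, $\mu$ is $3/2$-coalition-stable for all weights in $[0,1]$.*

Each of these factors is optimal, as the next result shows with $\lambda=1/k$.

**Proposition 1.** *For every common weight $\lambda\in(0,1]$ and every $1\le\alpha<\frac{1+2\lambda}{1+\lambda}$, some instance with unit capacities has no $\alpha$-coalition-stable matching.*

We describe the algorithm in a general form, since §4 uses it again. Each acceptable pair has a *tier* in $\{0,\dots,n\}$, and some pairs are marked as *favors*. For Theorem 1, the tier of $(a,e)$ is $\mathsf{pr}_e^e(a)$, and the favors are the tier-1 pairs whose placement $h(a)$ approves. The *priority* of a pair is twice its tier, plus one if it is a favor.

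An *upgrade* replaces a pair of $\mu$ by an open pair of higher priority at the same employer. Upgrades do not settle which of several equally good favors an employer should grant. We settle this by an auction in artificial money, in which employers earn by hosting and spend on placing their affiliates.

A favor $(a,f)$ is **priced** if its priority equals the lowest priority of a pair of $\mu$ at $f$. Each employer $e$ has an integer *bid* $b_e$, and we write $b(a)=b_{h(a)}$. Among the priced pairs of $\mu$, let:

- $c_e$ be the number at $e$;
- $u_e$ be the number whose applicant is an affiliate of $e$;
- $I_e$, the *income* of $e$, be the sum of $b(a)$ over those at $e$;
- $\phi_e$, the *floor* of $e$, be the minimum of $b(a)$ over those at $e$.

If $c_e=0$, no pair at $e$ is priced and we do not need $\phi_e$. An open priced pair $(a,f)$ **wins** if $b(a)>\phi_f$. An employer $e$ is **solvent** if

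$$b_e(u_e+1)\le I_e+c_e,$$

that is, if its income plus a small credit would pay for one more placement.

**Algorithm 1: PlacementAuction**

1. Let $\mu$ be a maximum-size matching.
2. Perform upgrades until none is available.
3. Set every bid to 1. While some employer $e$ is solvent:
   - If no affiliate of $e$ has a winning pair, increase $b_e$ by 1.
   - Otherwise let $a$ be such an affiliate. While $a$ has a winning pair $(a,f)$: remove from $\mu$ a priced pair $(a',f)$ of lowest bid, add $(a,f)$, and set $a\leftarrow a'$.
4. If an upgrade is available, return to Step 2. Otherwise output $\mu$.

Step 3 is in the tradition of ascending auctions for divisible exchange markets [Garg and Kapoor, 2006], and its pay-your-bid incomes resemble the reciprocity of proportional response [Wu and Zhang, 2007]. The main concern is inflation, since each raise increases incomes and so permits further raises. The next lemma rules this out. Let $Q$ be the size of a maximum matching.

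**Lemma 1.** *Step 3 ends after at most $2mQ$ raises and $2Q^2$ replacements. When it ends, let $T$ be any set of at most $c_f$ priced pairs at an employer $f$, each open or in $\mu$. Then*

$$\sum_{(a,f)\in T}b(a)<b_f(u_f+1).$$

So no employer could pay for an extra placement, even by reselling its priced seats. The outer loop ensures that it cannot improve its hires either.

**Lemma 2.** *PlacementAuction runs in polynomial time and outputs a maximum-size matching $\mu$ with no upgrade. Give the pairs at an employer $f$ nonnegative values that depend only on the tier and are nondecreasing in it. Then no deviation from $\mu$ increases the total value of the pairs at $f$.*

Let $p_e(\nu)$ be the number of favors in $\nu$ whose applicant is an affiliate of $e$. Call a deviation $\nu$ of $S$ **regular** if every favor in $\nu\setminus\mu$ is priced and every employer $f\in S$ has at most $c_f$ priced pairs in $\nu$.

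**Lemma 3.** *Let $\nu$ be a regular deviation of $S$ from the output $\mu$.*

1. *If $\nu$ is self-contained, some employer $e\in S$ has $p_e(\nu)\le p_e(\mu)$.*
2. *For every integer $k\ge1$, some employer $e\in S$ has $(k+1)\big(p_e(\nu)-p_e(\mu)\big)\le p_e(\mu)+kc_e$.*

The first part is a discrete version of the classical argument that competitive equilibria lie in the core. The second applies that argument to a power of the bids. With the tiers chosen for Theorem 1, every deviation is regular, and the theorem follows (Appendix A).

## 4 Stability and Ranked Employers

One would like a matching that is both stable and in the weak core. This can fail, because stability may force an employer to hire its own affiliate into a seat that it could have traded for several placements.

**Proposition 2.** *For every common weight $\lambda\in(0,1]$, some instance with three employers has no stable matching in the weak core.*

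Coalitions that make such a sacrifice are the only obstacle, even in a more general model. Give each acceptable pair a *hiring value* $d(a,e)\ge\lambda_e$, and let

$$\mathsf{val}_e(\mu)=\sum_{a\in\mu(e)}d(a,e)+\lambda_e\sum_{a:\,h(a)=e}\ \sum_{f\in\mu(a)\setminus\{e\}}\mathsf{pr}_e^a(f).\tag{1}$$

An unacceptable pair is worth nothing to at least one of its ends. The DASM Problem is the case where $d(a,e)=\mathsf{pr}_e^e(a)$, plus $\lambda_e\mathsf{pr}_e^a(e)$ if $e=h(a)$.

**Theorem 2.** *Suppose applicants are dichotomous and employers have valuations (1), with $d(a,e)\ge\lambda_e$ on acceptable pairs. In polynomial time we can find a maximum-size matching $\mu$ of acceptable pairs such that:*

1. *$\mu$ is stable;*
2. *whenever a coalition blocks $\mu$, the total hiring value of one of its employers strictly falls.*

*In particular, if employers use placements only to break ties in total hiring value, then $\mu$ is both stable and in the weak core.*

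We obtain $\mu$ from PlacementAuction with tiers ordered by hiring value. See Appendix B.

## 5 Hardness Without Applicant Consent

Now suppose that employers can move their affiliates at will. The **departmental core** consists of the matchings for which no nonempty $S\subseteq E$ can make all of its members strictly better off by a matching between $S$ and the affiliates of $S$.

This is closely related to the following exchange economy. Each trader owns some indivisible items and has a set of *positions*, each of which accepts certain items. Her *binary assignment valuation* for a bundle is the largest number of positions it can fill, with one item per position. An allocation is in the weak core if no set of traders can all strictly gain by redistributing their own endowments. Csáji and Nguyen [2026, Theorem 6] prove that such an allocation always exists.

**Theorem 3.** *Finding a weak core allocation under binary assignment valuations is PPAD-hard, even if each trader owns identical items. Consequently, for any fixed common weight $\lambda\in(0,1]$, finding a matching in the departmental core is PPAD-hard on a class of DASM instances with unit-capacity applicants in which that core is always nonempty.*

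The reduction is in Appendix C. It uses traders who fill a limited number of positions cheaply and spend their remaining money elsewhere. A rise in one price then lowers another, which simulates negation. Requiring consent removes this effect from the blocking problem, because the cheaply placed affiliates are fully matched and will not move.

## 6 Conclusions & Future Research

Over acceptable pairs, dichotomous affiliate markets can be cleared efficiently against self-contained coalitions of any size, without eliciting the placement weights. Coalitions that keep their outside placements cannot always be stopped, but $3/2$ is the exact worst-case factor by which all their employers can gain.

Several questions remain open. We do not know whether the weak core stays nonempty when agents may take on unacceptable matches as side payments, when applicants rank employers, or when an applicant has several homes. The optimal factor for a common weight that is not a unit fraction is also unknown. Finally, we have not studied incentives to misreport.

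# Appendix

## A Main Algorithm Proofs (§3)

**Proof of Lemma 1.** A replacement exchanges two pairs of equal priority at one employer. So the set of priced pairs and the numbers $c_e$ stay fixed during Step 3. Neither raises nor replacements lower any income or floor.

Call one execution of the inner loop a *chain*. The bids of successive applicants in a chain strictly decrease, so the chain ends and no applicant appears twice. Its net effect on $u$ is to add one for the initiating employer and subtract one for the home of the last applicant removed.

We claim that two invariants hold between iterations of the outer loop:

- **(A)** Every open priced pair $(a,f)$ has $b(a)\le\phi_f+1$.
- **(B)** Every employer has $(b_e-1)u_e\le I_e+c_e$.

Both hold when all bids are 1.

Consider a raise by $e$. Beforehand, no affiliate of $e$ had a winning pair, so (A) holds afterwards. Solvency gave $b_eu_e\le I_e+c_e$ for the old bid, so (B) holds for the new bid.

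Consider a chain initiated by $e$. Only $u_e$ increases, and by one, so solvency preserves (B). For (A), only removed applicants can acquire open pairs, and there are three cases.

- The last removed applicant has no winning pair.
- An earlier one who was at capacity is at capacity again, so she has no open pair.
- An earlier one who had spare capacity acquires only the pair from which she was removed. Her bid was the lowest there, so it is at most the current floor.

This proves the invariants.

Next we bound the bids. Counting the priced pairs of $\mu$ by employer and by home gives

$$\sum_f I_f=\sum_f b_fu_f,\qquad \sum_f c_f=\sum_f u_f\le Q.$$

A solvent employer $e$ has $b_e+b_eu_e\le I_e+c_e$. By (B), every other employer has $b_fu_f\le I_f+c_f+u_f$. Adding these inequalities gives $b_e\le2Q$. So bids never exceed $2Q+1$, and there are at most $2mQ$ raises. Total income can therefore rise by at most $2Q^2$, and each replacement raises it by at least one.

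At termination, take $T$ as in the statement. Since $|T|\le c_f$, we can assign to each open pair of $T$ a distinct priced pair of $\mu\setminus T$ at $f$. By (A), the open pair's bid exceeds that of the assigned pair by at most one. The bids in $T$ thus sum to at most $I_f+c_f$. This is less than $b_f(u_f+1)$ because $f$ is not solvent. ∎

**Proof of Lemma 2.** Step 1 is a maximum flow computation. Upgrades and replacements preserve feasibility and size. The total priority of $\mu$ lies between $0$ and $(2n+1)Q$. Each upgrade increases it and Step 3 preserves it. Hence there are at most $(2n+1)Q$ upgrades, and Step 3 runs at most $(2n+1)Q+1$ times. By Lemma 1, the running time is polynomial.

Now consider a deviation. If $f$ has spare capacity, then no pair at $f$ is open because $\mu$ has maximum size, so $f$ gains no pair. Otherwise $f$ drops at least as many pairs as it gains. Since there is no upgrade, the tier of each gained pair is at most the tier of each dropped pair. ∎

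**Proof of Lemma 3.** Let $S_E=S\cap E$. For $f\in S_E$, let $T_f$ be the set of priced pairs of $\nu$ at $f$. Let $z_e$ count the pairs in $\bigcup_{f\in S_E}T_f$ whose applicant is an affiliate of $e$.

Fix an integer $k\ge0$ and put $s=1/(k+1)$. By regularity, Lemma 1 applies to $T_f$ with the final bids. Using $x^s\le sx+1-s$ for $x\ge0$, we get

$$\sum_{(a,f)\in T_f}\Big(\frac{b(a)}{b_f}\Big)^s<s(u_f+1)+(1-s)c_f.$$

Multiplying by $b_f^s$ and summing over $f\in S_E$ gives

$$\sum_{e\in S_E}b_e^s z_e\ \le\ \sum_{f\in S_E}\ \sum_{(a,f)\in T_f}b(a)^s\ <\ \sum_{f\in S_E}b_f^s\big(s(u_f+1)+(1-s)c_f\big).$$

So some $e\in S_E$ has $(k+1)z_e<u_e+1+kc_e$. Both sides are integers, and therefore

$$(k+1)z_e\le u_e+kc_e.\tag{2}$$

Suppose $\nu$ is self-contained. Its priced pairs all lie in the sets $T_f$, and its unpriced favors belong to $\mu$. Hence $p_e(\nu)\le z_e+p_e(\mu)-u_e$. Part 1 follows from (2) with $k=0$.

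For any regular deviation, every new favor lies in some $T_f$, so $p_e(\nu)-p_e(\mu)\le z_e$. Part 2 follows from (2) and $u_e\le p_e(\mu)$. ∎

**Proof of Theorem 1.** Lemma 2 gives the running time and maximum size.

An acceptable tier-0 pair is an approved placement of an applicant at her own home. So for every matching $\nu$,

$$\mathsf{val}_e(\nu)=w_e(\nu)+\lambda_ep_e(\nu),$$

where $w_e$ counts $1$ for each tier-1 pair at $e$ and $\lambda_e$ for each tier-0 pair at $e$. Since $\lambda_e\le1$, Lemma 2 gives $w_e(\nu)\le w_e(\mu)$ for every deviation $\nu$.

Every deviation is regular. If it adds no favor at $f$, its priced pairs at $f$ belong to $\mu$. If it adds a favor at $f$, that favor is open and has the highest possible priority. As $\mu$ has maximum size and no upgrade, all $q(f)$ seats of $f$ hold favors. Then every favor at $f$ is priced and $c_f=q(f)$.

Part 1 now follows from Lemma 3(1).

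For part 2, take $e$ from Lemma 3(2). Priced pairs have tier 1, so $c_e\le w_e(\mu)$. Using $k\lambda_e\le1$,

$$\mathsf{val}_e(\nu)-\mathsf{val}_e(\mu)\le\frac{\lambda_ep_e(\mu)+k\lambda_ec_e}{k+1}\le\frac{\mathsf{val}_e(\mu)}{k+1}.\qquad∎$$

**Proof of Proposition 1.** Take seven employers, each with one seat and two unit-capacity affiliates. A pair is acceptable exactly when the employer is not the applicant's home. The home approves all such placements.

In any matching, at most three employers have both affiliates placed. Choose four employers with at most one placement each. They form six pairs but have only four seats. So for some two of them, neither hosts an affiliate of the other.

Let these two dismiss their hires, if any, and each hire an unmatched affiliate of the other. Both applicants gain. An employer among the two that had $u\le1$ placements moves from a value of at most $1+\lambda u$ to $1+\lambda(u+1)$. The ratio of these two numbers is at least $(1+2\lambda)/(1+\lambda)>\alpha$. ∎

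## B Stability Proofs (§4)

**Proof of Proposition 2.** Employers $e_1$ and $e_2$ have one seat each, and $f$ has four. All applicants have unit capacity. Each $e_i$ has seven affiliates, who are acceptable exactly at $e_i$ and $f$. Employer $f$ has one affiliate, who is acceptable exactly at $e_1$ and $e_2$. On every acceptable pair, all three approvals equal 1.

In any matching, $e_i$ has an unmatched affiliate, who is worth $1+\lambda$ in its seat. Stability therefore forces $e_i$ to hire one of its own affiliates. So the affiliate of $f$ is unmatched, and $\mathsf{val}_f\le4$.

Some $e_i$ has at most two affiliates at $f$. It has value at most $1+3\lambda$ and at least four unmatched affiliates. Let $f$ hire four of them, and let $e_i$ hire the affiliate of $f$. The five applicants gain, $f$ obtains $4+\lambda$, and $e_i$ obtains $1+4\lambda$. This coalition blocks. ∎

**Proof of Theorem 2.** Let the tier of $(a,e)$ be the number of distinct hiring values at $e$ below $d(a,e)$. Let the favors be the acceptable pairs $(a,f)$ with $f\ne h(a)$ whose placement $h(a)$ approves. Then $\mathsf{val}_e$ equals total hiring value plus $\lambda_ep_e$. Let $\mu$ be the output of PlacementAuction.

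*Part 1.* Suppose $a$ and $e$ initiate a blocking tuple. Since $a$ approves of all her current partners and strictly gains, she drops nobody, has spare capacity, and approves of $e$. Employer $e$ may drop some $a'$, who may then take a free seat at an employer $e''$. In that case both gain from $(a',e'')$, so it is acceptable.

If $(a,e)$ is unacceptable, it is worth nothing to $e$. Dropping $a'$ costs $e$ at least $\lambda_e$, and her new placement returns at most $\lambda_e$. So $e$ does not gain.

Now let $(a,e)$ be acceptable. If $e$ drops nobody, or if $a'$ takes a free seat, we obtain a matching larger than $\mu$. Otherwise $e$ gains only if $d(a,e)>d(a',e)$, which gives an upgrade. Both contradict Lemma 2.

*Part 2.* Suppose $S$ blocks through $\nu$ and no employer in $S$ loses hiring value. By Lemma 2, each of them has the same hiring value in $\nu$ as in $\mu$. We show that $\nu$ is regular. It suffices to consider an employer $f\in S$ that gains a favor.

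This $f$ is full in $\mu$. Let $t\ge0$ be the lowest hiring value among its pairs in $\mu$. Equality of hiring values reads

$$|\nu(f)|\,t+\sum_{a\in\nu(f)}\big(d(a,f)-t\big)=q(f)\,t+\sum_{a\in\mu(f)}\big(d(a,f)-t\big).$$

Open pairs at $f$ have value at most $t$, and pairs of $\mu$ at $f$ have value at least $t$. So $\nu$ keeps every pair of $\mu$ at $f$ with value above $t$, and all its new pairs at $f$ have value exactly $t$.

In particular, there is an open favor of value $t$ at $f$. Since there is no upgrade, every pair of $\mu$ at $f$ with value $t$ is a favor. The priced pairs at $f$ are therefore exactly the favors of value $t$, and they include all new favors at $f$. The other $q(f)-c_f$ pairs of $\mu$ at $f$ are kept, so $\nu$ has at most $c_f$ priced pairs there.

Thus $\nu$ is regular. By Lemma 3(1), some employer in $S$ gains neither hiring value nor placements, a contradiction. ∎

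## C Hardness Proofs (§5)

We build an economy in which prices simulate a circuit. Holding prices in a fixed range by means of auxiliary traders follows Chen et al. [2009]. Recovering prices from the core of a replicated economy follows Debreu and Scarf [1963] and Anderson [1978].

### C.1 The Construction

An instance of Pure-Circuit has a set $V$ of nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node. The values $0$ and $1$ are called *pure*, and the gates impose the following constraints.

- **NOT:** if the input is pure, the output is its negation.
- **NAND:** if both inputs are 1, the output is 0. If either input is 0, the output is 1.
- **PURIFY:** at least one of the two outputs is pure. If the input is pure, both outputs equal it.

Finding a solution is PPAD-complete, even if every node is the input of exactly one gate [Deligkas et al., 2022, Corollary 2.3].

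Replace each PURIFY gate by a NOT gate followed by a **SPLIT** gate. A SPLIT gate is like PURIFY, except that both outputs negate a pure input. Any solution of the new circuit gives one of the original.

For an input $v$ and an output $w$ of the same gate, define a share $\sigma_{vw}$. It is $1$ for NOT and NAND. It is $1/4$ and $3/4$ for the two outputs of SPLIT. Thus $\sum_w\sigma_{vw}=1$ for every $v$.

The goods are $L$, $H$, and two goods $X_v,Y_v$ for each node $v$. Let $M=10^5|V|$. The trader types are:

| Type | Units owned | Wants without limit | Also wants |
|---|---|---|---|
| Bank 1 | $2M$ of $L$ | $H$ | |
| Bank 2 | $M$ of $H$ | $L$ and all $X_w$ | |
| Supplier $v$ | $10$ of $X_v$ | $L$ and all $X_w$ | |
| Inverter $v$ | $73/4$ of $L$ | $Y_v$ | up to $9$ units of $X_v$ |
| Link $(v,w)$ | $\sigma_{vw}/12$ of $Y_v$ | $H$ and $X_w$ | |

There are $N$ traders of each type, and one unit consists of $N$ items. Here $N$ is a multiple of 48, to be chosen as a sufficiently large polynomial in $|V|$.

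Each trader has as many positions as there are items in the economy, each accepting the goods she wants without limit. An inverter has $9N$ further positions that accept only $X_v$. These are binary assignment valuations, and the economy has polynomial size.

### C.2 Prices from the Weak Core

Fix a weak core allocation. Choose an optimal assignment of each trader's bundle to her positions, and call the remaining items *unused*. Let $x_i$ be the bundle that trader $i$ uses and $\omega_i$ her endowment, both measured in units. Let $r_i=\|x_i\|_1$, so that her utility is $Nr_i$.

Let $B_i(r)$ be the polytope of nonnegative bundles of total size $r$ that contain only goods $i$ wants and respect her limit. For prices $\pi$, let $C_i(\pi,r)=\min_{y\in B_i(r)}\pi\cdot y$.

**Lemma 4.** *In polynomial time we can find prices $\pi\ge0$ summing to 1 such that each of*

$$\sum_i|\pi\cdot x_i-\pi\cdot\omega_i|,\qquad \sum_i\big(\pi\cdot x_i-C_i(\pi,r_i)\big),\qquad \pi\cdot\sum_i(\omega_i-x_i)$$

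*is at most a polynomial in $|V|$ that does not depend on $N$.*

**Proof.** Let $g$ be the number of goods, $\tau$ the number of types, and $\Delta=2Mg+1$. Consider the compact convex set

$$Z=\Big\{\sum_i\theta_i(y_i-\omega_i):\ \theta_i\in[0,1],\ y_i\in B_i(r_i+1/N)\Big\}.$$

Suppose some $z\in Z$ has every coordinate at most $-\Delta$. Fix its bundles $y_i$, and choose $\theta$ to be a vertex of the polytope of coefficients that represent $z$. At most $g$ coefficients are fractional. Setting them to zero increases each coordinate of $z$ by at most $2Mg$. So $S=\{i:\theta_i=1\}$ is nonempty and $\sum_{i\in S}y_i\le\sum_{i\in S}\omega_i$.

Giving $Nr_i+1$ usable items to each $i\in S$ from the endowments of $S$ is a flow problem with integer capacities. The bundles $y_i$ solve it fractionally, so it has an integral solution. Then $S$ blocks, a contradiction.

By the minimax theorem, some price vector has $\pi\cdot z>-\Delta$ for all $z\in Z$. That is,

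$$\sum_i\big(\pi\cdot\omega_i-C_i(\pi,r_i+1/N)\big)^+<\Delta.$$

Each $B_i(r)$ has at most $2g$ vertices, so linear programming finds such a $\pi$.

Put $\beta_i=\pi\cdot\omega_i-C_i(\pi,r_i)$. Every trader wants some good without limit, so $C_i(\pi,r_i+1/N)\le C_i(\pi,r_i)+1/N$. Hence $\sum_i\beta_i^+\le\Delta+\tau$.

The second and third quantities in the lemma are nonnegative and add up to $\sum_i\beta_i$. So each is at most $\Delta+\tau$. It also follows that $\sum_i\beta_i\ge0$, and thus $\sum_i|\beta_i|\le2(\Delta+\tau)$. By the triangle inequality, the first quantity is at most $3(\Delta+\tau)$. ∎

### C.3 Proof of Theorem 3

We divide all aggregate quantities by $N$, so the consumption of a type is the average over its traders. We write $o(1)$ for an error bounded by $\mathrm{poly}(|V|)/N$, and choose $N$ so that every such error below is less than $10^{-4}$. Let $\delta=10^{-3}$.

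**Normalizing prices.** Let $W$ be the total supply of all goods, which is polynomial in $|V|$. Suppose a type owns good $G$ and wants $G'$ without limit. It owns at least $1/48$ of a unit, and its traders have $C_i(\pi,r_i)\le\pi(G')r_i$. Averaging and applying Lemma 4 gives

$$\pi(G')W\ge\pi(G)/48-o(1).$$

Such steps lead from $Y_v$ to $H$, from $H$ to $L$, and from $X_v$ to $L$. Some good has price at least $1/g$, so $\pi(L)\ge1/\mathrm{poly}(|V|)$.

Rescale so that $\pi(L)=1$. All prices are now polynomially bounded, and Lemma 4 gives three facts.

- **(E1)** Each type spends its income, up to $o(1)$.
- **(E2)** The unused supply has value $o(1)$.
- **(E3)** If a type wants $G'$ without limit and $\pi(G)\ge\pi(G')+\delta/2$, then its consumption of $G$ and its spending on $G$ are $o(1)$.

For (E3), note that exchanging $G$ for $G'$ keeps a bundle in $B_i(r_i)$ and saves at least $\delta/2$ per unit.

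**Step 1: $|\pi(H)-2|\le\delta/2$.** Only inverter $v$ uses $Y_v$, so the supply of $Y_v$ is worth at most $73/4+o(1)$. The links' total income is therefore at most $19|V|$. Only Bank 1 and the links use $H$, and Bank 1 uses nothing else. Hence

$$2M-o(1)\le M\pi(H)\le2M+19|V|+o(1).$$

**Step 2: $1-\delta\le\pi(X_v)\le2+\delta$.** Every type that wants $L$ also wants $X_v$ without limit. If $\pi(X_v)<1-\delta$, then by (E3) almost all of $L$ is unused, contradicting (E2).

Every type that wants $X_v$ without limit also wants $L$ or $H$ without limit. If $\pi(X_v)>2+\delta$, these types use $o(1)$ of it. The inverter uses at most 9 of the 10 units, again contradicting (E2).

**Step 3: inverter $v$ uses $9-o(1)$ units of $X_v$.** It spends at least $73/4-9(2+\delta)-o(1)\ge0.24$ on $Y_v$, whose supply is $1/12$. Together with the bound in Step 1, this gives $2.8\le\pi(Y_v)\le220$.

By the first bound of Lemma 4, all but an $o(1)$ fraction of these traders spend within $0.1$ of their income. Each such trader spends at least $0.14$ on $Y_v$, so she holds at least $1/2000$ of a unit of it.

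If she holds $9-\gamma$ units of $X_v$, she can exchange $\gamma/18000$ units of $Y_v$ for $X_v$, saving at least $\gamma/36000$. By the second bound of Lemma 4, the average of $\gamma$ is $o(1)$.

It follows from (E1) and (E2) that the supply of $Y_v$ is worth $R_v\pm o(1)$, where

$$R_v=73/4-9\pi(X_v)>0.$$

So the links into $w$ have total income $J_w\pm o(1)$, where $J_w=\sum_v\sigma_{vw}R_v$.

**Step 4: if $J_w\le0.9$, then $\pi(X_w)\le1+\delta$.** Otherwise Bank 2 and the suppliers use $o(1)$ of $X_w$ by (E3). By (E2), the links must then use at least $1-o(1)$ units, which they cannot afford.

**Step 5: if $J_w\ge2.1$, then $\pi(X_w)\ge2-\delta$.** Otherwise the links into $w$ spend $o(1)$ on $H$ by (E3), so they use at least $1.05-o(1)$ units of $X_w$. With Step 3, this exceeds the supply of 10.

**Reading off a solution.** Give node $v$ the value 0 if $\pi(X_v)\le1+\delta$, the value 1 if $\pi(X_v)\ge2-\delta$, and $\bot$ otherwise. Value 1 implies $R_v\le0.26$, and value 0 implies $R_v\ge9.2$.

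- If all inputs of a gate are 1, each output has $J_w\le0.52$ and so has value 0.
- If some input is 0, each output has $J_w\ge9.2/4>2.1$ and so has value 1.
- At a SPLIT gate with input $v$, if $R_v\le3.6$ then the first output has $J_w\le0.9$. Otherwise the second has $J_w>2.1$. So one output is pure.

All gates are satisfied, which proves the first claim.

**The DASM instance.** Make each trader an employer with one seat per item she owns. Make each of her positions a unit-capacity affiliate. For this affiliate, all three approvals equal 1 at the employers whose items the position accepts, and equal 0 elsewhere. Also give each employer $e$ a further $q(e)$ unit-capacity *filler* affiliates. These are acceptable only at $e$, which approves of hiring them but not of their placement.

An employer's value is now its number of filled seats plus $\lambda$ times its number of placed positions. Any empty seat can be given to a filler.

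Take a weak core allocation, which exists by the theorem of Csáji and Nguyen. Place positions accordingly and complete the matching with fillers. Every seat is filled, so a set of employers could all gain only by all placing more positions. This is impossible, so the departmental core is nonempty.

Conversely, take a matching in the departmental core. Give each item whose seat holds a position to the trader with that position, and leave the other items with their owners. If some traders blocked this allocation, the same employers could each place more positions and give their remaining seats to fillers. All of them would strictly gain, a contradiction. So the matching yields a weak core allocation, which proves the second claim. ∎
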